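# Learning from Silent Agents: Asynchronous Federated Pure Exploration Takes $\tilde\Theta(M^{3/2})$ Messages over Private Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study best arm identification by $M$ asynchronous agents that communicate with a central server. An adaptive scheduler decides which agent acts next. It sees all past arms, rewards and message times, but neither the coins of the algorithm nor the contents of messages. Existing analyses that allow reward-dependent schedules pay $M^2$ messages, while existing lower bounds are linear in $M$. We prove that the right exponent is $3/2$. For multi-armed bandits we determine the instance-wise trade-off between samples and messages up to logarithmic factors, for every message budget of at least $M$, and we obtain the corresponding fixed-budget error exponent. For linear bandits in dimension $d$ we reach the centralized instance-optimal sample complexity, up to logarithmic factors and a gap-independent term, with $\tilde O(M^{3/2}+d)$ messages at constant confidence. The main idea is that secret reporting thresholds let the server estimate the data of agents that never report.

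## 1 INTRODUCTION

In pure exploration, a learner samples the arms of a bandit in order to name a nearly best one. In the federated version, $M$ agents share the sampling and coordinate through a server. Ideally they take no more samples in total than a single learner would. The central question is how much communication this requires.

Wang et al. (2024) raised this question for asynchronous agents: an arbitrary agent is active in each round, and only that agent can reach the server. They gave fixed-confidence algorithms with communication $\tilde O(MK)$ for $K$-armed bandits (MAB) and $\tilde O(\max(M^2d,MK))$ for linear bandits. They proved no communication lower bound and left the fixed-budget problem open.

The two different powers of $M$ have a statistical cause. If participation depends on rewards, the server holds a selected sample, because up to $M$ agents may be withholding unusual data. The linear analysis, following He et al. (2022), pays $M^2$ messages to make the withheld data negligible. The MAB analysis does not account for the selection.

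We show that the withheld data can be estimated. Each agent reports when the upward or the downward movement of its running reward sum crosses a secret exponential threshold. For an agent that has stayed silent, the difference of its two thresholds is a nearly unbiased estimate of its unreported sum, whatever the scheduler has done. We also show that no protocol does substantially better. Our results are as follows.

1. **The exponent.** With two arms and constant confidence, finding an $\epsilon$-optimal arm from $O(\epsilon^{-2})$ samples takes $\Theta(M^{3/2})$ messages for small $\epsilon$, with no logarithmic gap (Corollary 1).

2. **The trade-off.** Let $\Delta_2\le\dots\le\Delta_K$ be the gaps. For small gaps and $C\ge M$ messages, the sample complexity at confidence $1-\delta$ is
$$\max_k\frac{k}{\Delta_k^2}\,\log\frac1\delta\;+\;\frac{M^{3/2}}{C}\,\max_k\frac{\sqrt k}{\Delta_k^2}\,\sqrt{\log\frac1\delta}$$
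on every Gaussian instance, up to logarithmic factors that do not involve $\delta$ (Theorems 1 and 4).

3. **Fixed budget.** The same complexity measure gives the minimax error exponent, up to logarithmic factors (Theorem 2 and Remark 4).

4. **Linear bandits.** The communication falls from $\tilde O(\max(M^2d,MK))$ to $\tilde O((M^{3/2}+d)\log(1/\delta))$, and the leading term of the sample complexity becomes instance-optimal up to logarithmic factors (Theorem 3).

## 2 RELATED WORK

**Pure exploration.** Our outer loops are standard: elimination (Even-Dar et al., 2006), sequential halving (Karnin et al., 2013), and elimination by experimental design (Soare et al., 2014; Fiez et al., 2019). Our lower bound ends with the usual change of measure (Kaufmann et al., 2016).

**Distributed/federated pure exploration.** Hillel et al. (2013) and Tao et al. (2019) relate the speedup to the number of synchronous rounds. The closest work is Wang et al. (2024), whose communication model we use. The bias caused by outcome-dependent completion is also known in parallel simulation (Glynn and Heidelberger, 1991; Luo et al., 2015).

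**Distributed/federated regret minimization.** For asynchronous linear bandits, Li and Wang (2022) and He et al. (2022) use $\tilde O(dM^2)$ messages. He et al. identified the selection problem and proved an $\Omega(M/\log(T/M))$ lower bound. Min et al. (2023) proved an $\Omega(dM)$ lower bound for linear MDPs.

**Distributed computing.** A scheduler that hides pending votes is the source of the $\Theta(n^2)$ step complexity of randomized consensus (Aspnes, 1998; Attiya and Censor, 2008). Assigning workers to the least loaded job comes from the Write-All problem (Kanellakis and Shvartsman, 1992).

Our thresholds are inspired by distributed counting. Huang et al. (2012) use memoryless reporting, and Xiong et al. (2023) use hidden random thresholds. Cohen et al. (2025) show that an adversary who sees when sites report can bias these estimators. They give a robust counter in which the server collects counts from all sites, which our server cannot do. Our estimator instead uses thresholds that have *not yet* been crossed, and it handles signed sums.

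## 3 PRELIMINARIES

The letters $c,c_1,c_2$ denote positive universal constants, $\mathbf e_a$ is a standard basis vector, and $h_n=1+\log n$. We write $\|y\|_A^2=y^\top Ay$. In our bounds, $\tilde O$ hides powers of logarithms of $K$, $M$ and the inverse gaps, but never of $1/\delta$.

### 3.1 Federated Bandits

**MAB.** There are $M\ge2$ agents and $K\ge2$ arms. Each pull of arm $a$ returns an independent draw from a fixed 1-sub-Gaussian distribution with mean $\mu_a$. An instance is *Gaussian* if these distributions are $\mathcal N(\mu_a,1)$. In the analysis we label the arms so that $\mu_1>\mu_2\ge\dots\ge\mu_K$, and we put $\Delta_a=\mu_1-\mu_a$.

**Linear bandits.** Here $\mu_a=x_a^\top\theta^*$. The contexts $x_a$ are known, distinct and span $\mathbb R^d$, and $\|x_a\|,\|\theta^*\|\le1$.

### 3.2 Learning Objective

The server stops after $\tau$ pulls in total and outputs an arm $\hat k$. Fix $\epsilon\in[0,1)$ and $\delta\in(0,0.1]$. An algorithm is *$(\epsilon,\delta)$-correct* if, for every instance and scheduler,
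$$\mathbb P(\tau<\infty,\ \Delta_{\hat k}\le\epsilon)\ge1-\delta .$$
We write $g_k=\Delta_k+\epsilon$. In the fixed-budget problem, $\epsilon=0$, the limits on pulls and messages must always be respected, and the error probability is to be minimized.

### 3.3 Communication Model and Asynchronous Environment

**Communication model.** In round $t$, one agent $m_t$ pulls an arm and observes its reward. It may then *contact* the server: it uploads a message and receives a reply within the same round. The server never initiates a contact. The communication cost $\mathcal C(\tau)$ is the number of contacts.

All parties may share a random seed. Each party acts only on the seed and on what it has itself observed or received. In particular, nobody is told $t$.

**Asynchronous environment.** A *scheduler* is a randomized rule for choosing $m_t$. It knows the instance, the algorithm, and all earlier active agents, arms, rewards and contact times. It sees neither the seed nor the contents of messages. This is the usual adaptive adversary of online learning, with the added ability to watch network traffic.

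Against deterministic algorithms, including those of Wang et al. (2024) and He et al. (2022), such a scheduler can reconstruct every internal state.

**Motivating example.** Suppose that several laboratories screen compounds for a coordinator. A laboratory may pause after discouraging results, or just after filing a report. The coordinator cannot tell a paused laboratory from a slow one, and cannot wait for all of them.

## 4 ASYNCHRONOUS ALGORITHMS FOR FEDERATED MAB

For $N$ pulls and $C$ contacts, define
$$\Phi(g;N,C)=\min\Big\{Ng^2,\ \frac{C^2(Ng^2+Mg)^2}{M^3}\Big\},\qquad \Lambda_\mu(N,C)=\min_{2\le k\le K}\frac{\Phi(g_k;N,C)}{k}.$$
We will show that $\Lambda_\mu(N,C)$ is essentially the largest attainable value of $\log(1/\delta)$. The function $\Phi$ is increasing in each argument, and for $s\ge1$,
$$\begin{aligned}
&\Phi(g/s;N,C)\ge s^{-4}\,\Phi(g;N,C),\qquad \Phi(g/s;s^2N,sC)\ge\Phi(g;N,C),\\
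&s\,\Phi(g;N,C)\le\Phi(g;sN,sC)\le s^4\,\Phi(g;N,C).
\end{aligned}\tag{1}$$

**Stages, jobs and tasks.** The server runs a sequence of *stages*. A stage consists of *jobs* and ends when all of them are closed. Every agent always holds one *task* of bounded length, and contacts the server exactly when that task ends.

A task is *live* while it is unfinished and its job is open. When a live task ends, the server *accepts* its report and tests whether the job should close. When a job closes, its live tasks are *abandoned*. Their agents do not know this, and their eventual reports are ignored.

Every contact is answered with a new task from an open job that has the fewest live tasks, after starting the next stage if necessary. The first $M$ tasks are assigned by the same rule.

**Design of communication event.** A *sealed task* specifies an arm $a$, a center $\bar\mu_a$, a length limit $L$, a buffer width $b$, and two fresh independent exponential thresholds $G^+,G^-$ with mean $B$. The agent starts with $z=U^+=U^-=0$ and repeats the following steps.

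1. Pull $a$, observe $r$, and add $r-\bar\mu_a$ to the buffer $z$.
2. If $|z|\ge b$, *flush*: add $|z|$ to $U^+$ if $z>0$ and to $U^-$ otherwise, and reset $z$ to 0.
3. If $U^+\ge G^+$, or $U^-\ge G^-$, or the length limit is reached, end the task. Report the number of pulls and the centered reward sum $U^+-U^-+z$.

When the job for arm $a$ closes, the server forms
$$\hat S_a=\sum_{\text{accepted}}(\text{reported sum})+\sum_{\text{abandoned}}(G^+-G^-).\tag{2}$$

> **Algorithm 1: Estimate$(\mathcal S,\bar\mu,\alpha,N,C)$**, for a set $\mathcal S$ of $k$ arms.
>
> *Coarse case, $N\alpha^2\ge M$.*
>
> 1. Split $\mathcal S$ evenly into $p=\min(k,M)$ groups, with one job per group. Set $n_1=\lceil M/p\rceil$ and $\ell=\lceil16N/(kn_1)\rceil$.
> 2. A task pulls each arm of its group $\ell$ times and reports the reward sums.
> 3. Close a job once its number of accepted tasks is at least $n_1$ and at least its number of live tasks. Let $\hat\mu_a$ be the mean of the accepted rewards of arm $a$.
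>
> *Fine case, $N\alpha^2<M$.*
>
> 1. Set $w=N/M$, $L=\lceil N/C\rceil$, $b=\alpha w$, $B=18L/\max(1,b)$ and $Q=\lceil2^{15}h_kN/L\rceil$.
> 2. Use one job per arm, made of sealed tasks.
> 3. Close job $a$ once $n\ge2^{14}N/k+20wj$, where $n$ counts its accepted pulls and $j$ its live tasks. Set $\hat\mu_a=\bar\mu_a+\hat S_a/n$.
> 4. If more than $4Q$ tasks would be issued, abandon all live tasks and return $\hat\mu=\bar\mu$.

> **Algorithm 2: SealedPE$(C,\epsilon,\delta)$.** Let $\mathcal S_0$ contain all arms, with initial estimates 0. For $r=0,1,\dots$:
>
> 1. Set $\alpha_r=2^{-r}$, $\lambda_r=\log(10K(r+1)^2/\delta)$ and $C_r=12C\lambda_r/\log(1/\delta)$. Let $N_r\ge M$ be minimal with $\Phi(\alpha_r;N_r,C_r)\ge|\mathcal S_r|\lambda_r$.
> 2. Obtain $\hat\mu$ from Estimate$(\mathcal S_r,\bar\mu,\alpha_r,N_r,C_r)$, where $\bar\mu$ is the previous estimate.
> 3. Let $\mathcal S_{r+1}$ contain the arms of $\mathcal S_r$ whose estimates are within $2\alpha_r$ of the largest.
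> 4. If $|\mathcal S_{r+1}|=1$ or $2\alpha_r\le\epsilon$, output the arm with the largest estimate.

**Theorem 1.** *For every $C\ge M$, SealedPE is $(\epsilon,\delta)$-correct. Suppose that $\Delta_K\le1$, and let $N\ge M$ be any number with $\Lambda_\mu(N,C)\ge\log(1/\delta)$. Then, under every scheduler, with probability at least $1-\delta$,*
$$\tau\le\Gamma N,\qquad \mathcal C(\tau)\le\Gamma C,$$
*where $\Gamma=O(R\log K\log(KR))$ and $R=1+\log_2(12/g_2)$.*

**Proof sketch of Theorem 1.** Given everything the scheduler has seen, the residuals $G^\pm-U^\pm$ of all live tasks are independent exponentials. So (2) equals the centered sum of *all* rewards of the job, reported or not, up to the buffers and independent mean-zero noise. The noise in the sum of all rewards is a martingale, so it has no selection bias.

To see the exponent, consider one arm and $N$ pulls, so that errors of order $\sqrt N$ are harmless. The buffers contribute $Mb$, which allows $b\approx\sqrt N/M$. The thresholds contribute $B\sqrt M$, which allows $B\approx\sqrt{N/M}$. The counters grow by about $N/b$ in total. This triggers about $N/(bB)=M^{3/2}$ contacts. Appendix B gives the full proof.

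**Remark 1.** Put $H=\max_{k\ge2}k/g_k^2$ and $H'=\max_{k\ge2}\sqrt k/g_k^2$. With $\tilde O(C)$ contacts, Theorem 1 gives
$$\tau=\tilde O\Big(M+H\log\frac1\delta+\frac{M^{3/2}}C\,H'\sqrt{\log\frac1\delta}\Big).$$
Hence
$$\tilde O\Big(M+\frac{M^{3/2}H'}{H\sqrt{\log(1/\delta)}}\Big)$$
contacts suffice for the centralized rate. This is at most $\tilde O(M^{3/2})$, so the factor $K$ in the bound of Wang et al. (2024) is unnecessary. With equal gaps $H'/H=K^{-1/2}$, and more arms require *less* communication.

**Fixed budget.** The algorithm SealedSH$(N,C)$ runs in epochs until one arm is left. An epoch with $k$ surviving arms starts from zero estimates. It calls Estimate with parameters $N,C$ and $\alpha=1,\frac12,\frac14,\dots$, for as long as $\Phi(\alpha;N,C)\ge k$. Each call is centered at the preceding estimates, and its output is clipped to within $3\alpha$ of them. The $\lceil k/2\rceil$ arms with the largest final estimates survive.

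**Theorem 2.** *Let $\epsilon=0$, $\Delta_K\le1$ and $N,C\ge M$. Under every scheduler, SealedSH always stops with $\tau\le\Gamma'N$ and $\mathcal C(\tau)\le\Gamma'C$, where $\Gamma'=O(\log^2K\log N)$. Moreover,*
$$\mathbb P(\hat k\ne1)\le15K(1+\log_4N)\exp\big(-c\,\Lambda_\mu(N,C)\big).$$

By (1), dividing prescribed budgets by $\Gamma'$ costs only a polylogarithmic factor in the exponent.

## 5 ASYNCHRONOUS ALGORITHM FOR FEDERATED LINEAR BANDITS

The algorithm SealedLinPE uses the elimination and stopping rules of Algorithm 2, with $\lambda_r=c_2\log(KM(r+1)/\delta)$. In phase $r$ it fixes $a_0\in\mathcal S_r$ and estimates $y^\top\theta^*$ for every $y$ in
$$Y=\{x_a-x_{a_0}:a\in\mathcal S_r\}.$$
These values are the means up to a common shift, which does not affect the rules. Write $\alpha=\alpha_r$ and $\lambda=\lambda_r$.

**Arm selection strategy.** Let $A(\nu)=\sum_a\nu_ax_ax_a^\top$. Choose a probability vector $\nu$ that minimizes $\rho=\max_{y\in Y}\|y\|^2_{A(\nu)^{-1}}$ within a factor of 2.

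Apply Lemma 9 to the vectors $\sqrt{\nu_a}\,(x_a,1)\in\mathbb R^{d+1}$ and set $\nu'_a=s_a\nu_a/9$. Then $\nu'$ has a support $P$ of size at most $4(d+1)$, its total mass is at most 1, and $A(\nu')\succeq A(\nu)/9$. The weights $\omega_a(y)=\nu'_a\,x_a^\top A(\nu')^{-1}y$ therefore satisfy
$$\sum_{a\in P}\omega_a(y)\mu_a=y^\top\theta^*,\qquad\sum_{a\in P}\frac{\omega_a(y)^2}{\nu'_a}\le9\rho.\tag{3}$$

Set $h=h_M$, $D=\lceil M^{3/2}\rceil+d$, and
$$L=\Big\lceil\frac{c_1h^2\rho}{D\alpha^2}\Big\rceil,\quad N=\lambda DL,\quad w=\frac NM,\quad b=\sqrt{\frac{LM}D},\quad B=\frac{16L}b.$$

**Design of communication events.** The weights in (3) are fixed, so the server must also estimate how many pulls were withheld. Sealed tasks therefore get a third independent exponential threshold $G^0$ with mean $4L$. A task also ends when its number of pulls $U^0$ reaches $G^0$.

A *plain stage of length $\ell$* has one job per arm. Its tasks make $\ell$ pulls and report their mean, and each job closes at its first report.

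> **Algorithm 3: one phase of SealedLinPE.** Repeat the following batch until every $y\in Y$ is resolved.
>
> 1. Let $\bar\omega_a$ be the root mean square of $\omega_a(y)$ over the unresolved $y$. For $a\in P$, set
> $$n_a=\max\Big\{1,\Big\lceil\frac{N\bar\omega_a}{3\sqrt\rho}\Big\rceil\Big\},\qquad t_a(y)=\frac{N\omega_a(y)}{3\sqrt\rho\,n_a}.$$
> 2. Obtain centers $\bar\mu_a$ from a plain stage of length $\lceil2\lambda L\rceil$ on $P$.
> 3. Run a stage of sealed tasks on $P$. Job $a$ closes once it has at least $n_a$ accepted pulls. The limit of a new task is the smaller of $L$ and the number of pulls still missing. Form $\hat S_a$ by (2), and set $\hat n_a=(\text{accepted pulls})+\sum_{\text{abandoned}}(G^0-4L)$.
> 4. Call the last $\min(|P|,M-1)$ arms to close *crowded*. Let $j_a$ count the tasks of arm $a$ abandoned in step 3. Put $J_a=j_a+1$ for crowded arms and $J_a=0$ otherwise.
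> 5. Obtain $\tilde\mu_a$ for the crowded arms from a plain stage of length $\lceil2w\rceil$. Put $\tilde\mu_a=\bar\mu_a$ for the others. Set
> $$\hat\mu_a=\bar\mu_a+\frac{\hat S_a-(\hat n_a-n_a)(\tilde\mu_a-\bar\mu_a)}{n_a}.$$
> 6. Resolve every unresolved $y$ for which $v(y):=\sum_a(n_a+wJ_a)t_a(y)^2\le14Nh$. Its estimate is $\sum_a\omega_a(y)\hat\mu_a$.

**Theorem 3.** *For large enough $c_1,c_2$, SealedLinPE is $(\epsilon,\delta)$-correct. Under every scheduler, with probability at least $1-\delta$,*
$$\tau=\tilde O\Big((\rho^*_\epsilon+M^{3/2}+d)\log\frac1\delta\Big),\qquad\mathcal C(\tau)=\tilde O\Big((M^{3/2}+d)\log\frac1\delta\Big),$$
*where*
$$\rho^*_\epsilon=\inf_\nu\max_{a\ge2}\frac{\|x_1-x_a\|^2_{A(\nu)^{-1}}}{g_a^2}.$$

**Remark 2.** For $\epsilon=0$ and Gaussian noise, even a centralized learner needs $\Omega(\rho_0^*\log(1/\delta))$ samples in expectation (Soare et al., 2014; Fiez et al., 2019). The sample bound of Wang et al. (2024) carries an additional factor $d$ on top of its complexity measure. Two orthonormal contexts form a two-armed MAB, so Corollary 1 below shows that the power of $M$ in our communication bound is optimal.

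## 6 LOWER BOUND

**Theorem 4.** *Let $\mu$ be a Gaussian instance, $2\le k\le K$ and $N,C\ge M$. For $a\le k$, let $\mu^a$ be the Gaussian instance with means $\mu+2g_k\mathbf e_a$. Suppose that, under every scheduler, an algorithm*

* *satisfies $\tau\le N$ and $\mathcal C(\tau)\le C$ with probability at least $0.9$ on $\mu$, and*
* *outputs an arm that is not $\epsilon$-optimal with probability at most $\delta$ on each $\mu^a$.*

*Then*
$$Ng_k^2\ge c\,k\log\frac1\delta,\qquad C\Big(Ng_k^2+Mg_k\sqrt{\log(2+1/g_k)}\Big)\ge c\sqrt{M^3k\log\frac1\delta}.\tag{4}$$
*In particular, if an $(\epsilon,\delta)$-correct algorithm has the first property, then*
$$\Lambda_\mu(N,C)=\Omega\Big(\frac{\log(1/\delta)}{\log(2+1/g_2)}\Big).$$

Messages may have any length, and the algorithm may use any amount of secret shared randomness.

**Proof sketch of Theorem 4.** The scheduler runs the agents one after another and retires each at a random time. Under $\mu^a$ it tilts the retirement probabilities so as to cancel the likelihood ratio of the rewards. What remains in the log-likelihood ratio of a report is a buffer of size $b\approx Ng_k^2/M$ and the last reward.

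Retirements also leak information. To mask them, the scheduler retires an agent with probability $\kappa\approx M/C$ immediately after each contact. Each contact then yields about $b^2/\kappa$ nats, summed over all alternatives. This forces $Cb^2/\kappa\gtrsim k\log(1/\delta)$, apart from the contribution of the last reward. Appendix E gives the full proof.

**Corollary 1.** *Let $K=2$, $\delta=0.1$ and $0<\epsilon\le M^{-2}$.*

*(a) Some $(\epsilon,\delta)$-correct algorithm always uses $O(\epsilon^{-2})$ pulls and $O(M^{3/2})$ contacts.*

*(b) Let $A\ge1$. If an $(\epsilon,\delta)$-correct algorithm uses at most $A\epsilon^{-2}$ pulls and $C$ contacts with probability at least $0.9$, for every Gaussian instance and scheduler, then $\max(C,M)\ge cM^{3/2}/A$.*

**Remark 3.** Take two arms with gap $M^{-2}$. By (4), no algorithm combines $\tilde O(H)$ pulls with $\tilde O(MK)$ contacts against adaptive schedulers. Theorem 1 of Wang et al. (2024) therefore needs a restriction on the schedule.

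**Remark 4.** Theorem 2 is also tight. Fix a Gaussian $\mu$ with $\Delta_K\le1/3$, and let $k$ attain the minimum in $\Lambda_\mu(N,C)$. The sorted gaps of each $\mu^a$ are at most 1 and at least those of $\mu$, so $\Lambda_{\mu^a}\ge\Lambda_\mu$. By Theorem 4, every algorithm with hard budgets $(N,C)$ errs on some $\mu^a$, under some scheduler, with probability at least
$$\min\big\{0.1,\ \exp\big(-O(\Lambda_\mu(N,C)\log(2+1/\Delta_2))\big)\big\}.$$

## 7 CONCLUSION

Against an adaptive scheduler and over private channels, sample-optimal pure exploration takes $\tilde\Theta(M^{3/2})$ contacts on the hardest MAB instances. The single quantity $\Lambda_\mu(N,C)$ governs both the fixed-confidence and the fixed-budget problem.

Our upper bounds require that the thresholds of live tasks stay secret and that a contact, once triggered, is delivered. We make no claim without these two properties. Budgets $C<M$, the logarithmic factors for $K>2$, and the full trade-off for linear bandits remain open.

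## A NOTATIONS

| Symbol | Meaning |
|---|---|
| $N,\ C$ | Budgets for pulls and contacts |
| $\alpha,\ \lambda$ | Target accuracy and logarithmic confidence level |
| $\bar\mu_a,\ \beta_a=\mu_a-\bar\mu_a$ | Center of arm $a$ and its error |
| $z,\ b$ | Buffer and its width |
| $U,\ G$ | A counter and its secret threshold |
| $L,\ B$ | Length limit and mean of $G^\pm$ |
| $n'_a$ | All pulls made in the tasks of job $a$ up to its closing |
| $W_a$ | Sum of $r-\mu_a$ over those pulls |

Probabilities concerning a stage are conditional on the history before that stage. Every pull belongs to a task, and every contact ends a task. Hence $\mathcal C(\tau)$ is at most the number of tasks issued, and $\tau$ is at most the sum of their length limits.

## B PROOF OF THEOREM 1

### B.1 Properties of a Stage

Consider any moment of a stage with $n$ jobs. Give the closed jobs the *ranks* $n,n-1,\dots$ in their order of closing. Give the open jobs the remaining ranks in any order.

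**Lemma 1 (Load).** *A job of rank $i$ has never had more than $1+\lfloor(M-1)/i\rfloor$ live tasks. Immediately after each of its accepted reports, it had at most $\lfloor(M-1)/i\rfloor$. In particular, the closings of a stage abandon at most $M\min(h_n,h_M)$ tasks.*

*Proof.* Whenever the job received a task, at least $i$ jobs were open, and they shared at most $M-1$ live tasks. The job had the fewest, so it had at most $\lfloor(M-1)/i\rfloor$ before the assignment. Accepting a report removes one live task. Summing over $i$ gives the last claim. ∎

At any point of the execution, let $\mathcal F$ be the $\sigma$-field generated by the following:

* the coins of the scheduler;
* all active agents, arms, rewards and contacts so far;
* the thresholds of all tasks that are no longer live.

The counters, the reports, and all task parameters other than live thresholds are $\mathcal F$-measurable. Indeed, the server uses the thresholds of a task only after abandoning it.

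**Lemma 2 (Silence).** *Conditionally on $\mathcal F$, the residuals $G-U$ of all thresholds of all live tasks are independent exponentials with their original means. This also holds at the moment when the server decides to close a job, before the tasks of that job are abandoned.*

*Proof.* We use induction over the steps of the execution.

Given $\mathcal F$, the choice of the active agent and its reward are independent of the residuals. Revealing them does not change the law of the residuals, and it determines the increments of that agent's counters.

If the agent's task is not live, its next action is $\mathcal F$-measurable. If the task is live and continues, we learn only that each of its residuals exceeded the corresponding increment. By memorylessness, the new residuals are again independent exponentials. If the task ends, its thresholds are revealed, and they are independent of the other residuals.

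The decision to close a job is then $\mathcal F$-measurable. Revealing the thresholds of abandoned tasks does not affect the remaining residuals, and a new task has fresh thresholds. This completes the induction. The last claim follows by splitting according to the round in which the job closes. ∎

Call a sealed task *quiet* if it would cross no threshold when run to its length limit. To define this for unfinished tasks, we draw the rewards of every task in advance and hide them from everyone until they are observed.

**Lemma 3 (Growth of the counters).** *Run a sealed task for $L$ pulls, ignoring its thresholds, and put $\beta=\beta_a$. Then*
$$\mathbb E[U^++U^-]\le L\min\Big\{\sqrt{1+\beta^2},\ \frac{1+\beta^2+2b|\beta|}{b}\Big\}.$$
*The probability that $G^+$ or $G^-$ is crossed is at most $\mathbb E[U^++U^-]/B$.*

*Proof.* Let $X_i$ be the $i$-th centered reward, so that $\mathbb EX_i=\beta$ and $\mathbb EX_i^2\le1+\beta^2$. Let $f_i$ be the signed amount flushed at step $i$, and let $z_i$ be the buffer afterwards. Then $U^++U^-=\sum_i|f_i|\le\sum_i|X_i|$, which gives the first bound.

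Next, $f_i^2+z_i^2=(z_{i-1}+X_i)^2$ and $|z_{i-1}|<b$. Telescoping gives
$$\mathbb E\sum_if_i^2\le L(1+\beta^2+2b|\beta|).$$
Since $|f_i|\le f_i^2/b$, the second bound follows. Finally, $\mathbb P(G^\pm\le x)\le x/B$, and the thresholds are independent of the rewards. ∎

**Lemma 4 (Number of tasks).** *Suppose that each task, given its parameters other than the thresholds, is quiet with probability at least $1/2$. Suppose also that the stage can never issue more than $Q$ quiet tasks. Then it needs more than $4Q$ tasks with probability at most $e^{-Q/2}$.*

*Proof.* Reveal the scheduler's coins, and the complete reward sequences and thresholds of all tasks issued before the $i$-th task of the stage. This information determines whether the $i$-th task is issued, and with which parameters. Its own rewards and thresholds are fresh. Counting unissued tasks as quiet, each task is therefore conditionally quiet with probability at least $1/2$.

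By the Azuma–Hoeffding inequality, the probability that at most $Q$ of the first $4Q$ tasks are quiet is at most $\exp(-2Q^2/(4Q))$. ∎

### B.2 Guarantee of Algorithm 1

**Lemma 5.** *Let $N,C\ge M$, $0<\alpha\le1$, $\lambda\ge1$ and $\Phi(\alpha;N,C)\ge k\lambda$.*

*(a) Estimate always terminates. It issues $O(Ch_k)$ tasks, whose length limits sum to $O(Nh_k)$.*

*(b) Suppose that $N\alpha^2\ge M$, or that $|\beta_a|\le2\alpha$ for all $a\in\mathcal S$. Then, with probability at least $1-5ke^{-\lambda}$, we have $|\hat\mu_a-\mu_a|\le\alpha$ for all $a\in\mathcal S$.*

*Proof.* Tasks have bounded length and each contact produces a new task. So a bound on the number of tasks implies termination.

**Coarse case.** We have $kn_1\le2\max(k,M)\le2N\alpha^2$. Hence $\ell\alpha^2\ge8$ and $\ell\le18N/(kn_1)$. A group has at most $2k/p$ arms, so a task has at most $36N/M$ pulls. By Lemma 1, the job of rank $i$ receives at most $n_1+2+2M/i$ tasks. The total is $O(Mh_k)$, which proves (a).

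If a job closes with $n$ accepted tasks, then $n\ge n_1$, and these tasks are among the first $2n$ issued for that job. Draw in advance the rewards of the first, second and later tasks of each job. There are at most $4^n\le e^{n\ell\alpha^2/4}$ possible accepted sets of size $n$. By the sub-Gaussian tail bound and a union bound, a given arm has error above $\alpha$ with probability at most
$$\sum_{n\ge n_1}2e^{-n\ell\alpha^2/4}\le3e^{-4N\alpha^2/k}\le3e^{-\lambda}.$$

**Fine case: communication.** Here
$$k\lambda\le N\alpha^2<M,\qquad\alpha b<1,\qquad1\le w,\qquad L\le2w.$$
Part (a) follows from the cap $4Q$, because $1\le N/L\le C$.

Now assume $|\beta_a|\le2\alpha$. Then $|\beta_a|\le2$ and $b|\beta_a|\le2$. Lemma 3 gives
$$\mathbb E[U^++U^-]\le\frac{9L}{\max(1,b)}=\frac B2,$$
so each task is quiet with probability at least $1/2$.

Consider the job of rank $i$ at any moment. Every accepted report before its latest one failed the closing test. By Lemma 1, the job therefore has at most $2^{14}N/k+20N/i+L$ accepted pulls. Each accepted quiet task contributes $L$ of them, and at most $1+M/i$ of its tasks are not accepted.

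Since $k\le M\le2N/L$, the number of quiet tasks issued is at most
$$(2^{14}+20h_k)\frac NL+2k+Mh_k\le Q.$$
By Lemma 4, the cap is invoked with probability at most $e^{-Q/2}\le e^{-\lambda}$.

**Fine case: accuracy.** Let job $a$ close with $n$ accepted pulls and $j$ live tasks. Then $n\le n'_a\le n+2wj$.

For each of the $j$ live tasks, put $\xi=(G^+-U^+)-(G^--U^-)$. The centered sum of that task is $U^+-U^-+z$. Thus $G^+-G^-$ equals the centered sum minus $z$ plus $\xi$, and
$$\hat S_a=n'_a\beta_a+W_a-\sum z+\sum\xi.\tag{5}$$
Consequently,
$$n(\hat\mu_a-\mu_a)=(n'_a-n)\beta_a-\sum z+W_a+\sum\xi .$$

The first two terms on the right total at most $4\alpha wj+bj=5\alpha wj$ in absolute value.

Whether a pull counts towards $W_a$ is determined before its reward is drawn. Lemma 7 with $\gamma=\alpha/4$ gives
$$|W_a|\le\frac{4\lambda}\alpha+\frac{\alpha n'_a}8$$
except with probability $2e^{-\lambda}$.

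By Lemma 2, the $\xi$ are conditionally independent differences of two independent exponentials with mean $B$. Apply Lemmas 7 and 8 with $\gamma=\min\{1/(2B),\alpha w/B^2\}$. Except with probability $2e^{-\lambda}$,
$$\Big|\sum\xi\Big|\le\frac\lambda\gamma+2\gamma B^2j\le2B\lambda+\frac{\lambda B^2}{\alpha w}+2\alpha wj.$$

We have $\lambda/\alpha\le\alpha N/k$ and $B\le18L/b\le36/\alpha$, so $2B\lambda\le72\alpha N/k$. We claim that
$$\frac{\lambda B^2}{\alpha w}\le72^2\,\frac{\alpha N}k.\tag{6}$$
If $L=1$, this follows from $B\le18$ and $w\ge1$. Otherwise $L\le2N/C$, and the second term of $\Phi$ gives
$$2\max(1,b)\ge1+b=\frac{N\alpha^2+M\alpha}{M\alpha}\ge\frac{\sqrt{Mk\lambda}}{C\alpha}.$$
Hence $B\le72N\alpha/\sqrt{Mk\lambda}$, which is (6).

Adding the bounds and using the closing rule,
$$n|\hat\mu_a-\mu_a|\le\alpha\Big(5260\,\frac Nk+8wj+\frac n8\Big)\le\alpha\Big(\frac n2+\frac n8\Big).$$
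The total failure probability is at most $(4k+1)e^{-\lambda}$. ∎

### B.3 Upper Bounds on $\tau$ and $\mathcal C(\tau)$

Phase 0 is in the coarse case. In each later phase, the centers are $2\alpha_r$-accurate if the preceding phase succeeded. By Lemma 5, all phases return $\alpha_r$-accurate estimates except with probability
$$\sum_r5Ke^{-\lambda_r}\le\delta .$$
We work on this event.

Arm 1 is never eliminated. The empirical leader of phase $r$ has gap at most $2\alpha_r$, so any output is $\epsilon$-optimal. Every arm of $\mathcal S_{r+1}$ has gap at most $4\alpha_r$.

Suppose that phase $r\ge1$ is run with $k=|\mathcal S_r|\ge2$. Then $\Delta_k\le8\alpha_r$ and $\epsilon<4\alpha_r$, so
$$g_2\le g_k\le12\alpha_r.\tag{7}$$
This proves termination, and hence correctness. If $\Delta_K\le1$, then (7) also holds for $r=0$, and there are at most $R$ phases.

Let $s=\lambda_r/\log(1/\delta)$, so that $1\le s=O(\log(KR))$. By (7) and (1),
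$$\Phi(\alpha_r;144sN,12sC)\ge\Phi(g_k;sN,sC)\ge sk\,\Lambda_\mu(N,C)\ge k\lambda_r.$$
Since $C_r=12sC$, this gives $N_r\le144sN$. Summing Lemma 5(a) over the phases proves the theorem. ∎

## C PROOF OF THEOREM 2

There are $\lceil\log_2K\rceil$ epochs. A call requires $N\alpha^2\ge1$, so each epoch makes at most $1+\log_4N$ calls. Lemma 5(a) gives the resource bounds.

Let $c=1/(2\cdot18^4)$ and $\Lambda=\Lambda_\mu(N,C)$. We may assume $c\Lambda\ge1$, since otherwise the error bound exceeds 1.

Consider an epoch with $k\ge2$ arms, including arm 1. Put $i=\lceil k/2\rceil+1$, so that $i\le k\le2i$. Let $\alpha$ be the power of two in $(\Delta_i/18,\Delta_i/9]$. By (1),
$$\frac{\Phi(\alpha;N,C)}k\ge\frac{\Phi(\Delta_i;N,C)}{18^4\cdot2i}\ge c\Lambda.$$
So the calls with accuracies $1,\frac12,\dots,\alpha$ are all made. By Lemma 5(b) and induction, they all succeed except with probability $5k(1+\log_4N)e^{-c\Lambda}$. The clipping is inactive as long as they succeed.

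Later calls move each estimate by at most $3(\alpha/2+\alpha/4+\cdots)=3\alpha$. The final estimates are therefore accurate to $4\alpha<\Delta_i/2$. Only arms $2,\dots,i-1$ can then tie with or beat arm 1. There are $\lceil k/2\rceil-1$ of them, so arm 1 survives.

The values of $k$ over all epochs sum to at most $3K$. A union bound completes the proof. ∎

## D PROOF OF THEOREM 3

**Lemma 6.** *Every completed batch of Algorithm 3 resolves at least half of the unresolved directions. For large enough $c_1$, the following hold except with probability $O(KM+\lambda D)e^{-\lambda}$.*

* *The batch issues $O(\lambda D)$ tasks, whose length limits sum to $O(Nh)$.*
* *Every direction that it resolves is estimated within $\alpha$.*

*Proof.* **Progress.** By (3) and Cauchy–Schwarz, $\sum_a\bar\omega_a\le3\sqrt\rho$. Hence $\sum_an_a\le N+|P|\le5N$. Lemma 1 gives $\sum_aJ_a\le2Mh$.

For each $a$, the average of $t_a(y)^2$ over the unresolved $y$ is at most 1. So the average of $v(y)$ is at most $7Nh$. By Markov's inequality, at least half of these directions are resolved.

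**Plain stages.** The accepted task of a job is among the first $M$ issued for it. Its error is therefore at most $\sqrt{2\lambda/\ell}$, except with probability $2Me^{-\lambda}$. We may thus assume
$$|\beta_a|\le L^{-1/2}\le\min(1,1/b)\ \text{ for }a\in P,\qquad|\tilde\mu_a-\mu_a|\le\sqrt{\lambda/w}=b/L\ \text{ for crowded }a.$$

By Lemma 1, step 2 issues at most $|P|+Mh=O(D)$ tasks of length $O(\lambda L)$. Step 5 issues at most $2Mh$ tasks of length $O(w)$.

**Communication in step 3.** Lemma 3 gives $\mathbb E[U^++U^-]\le4L/b=B/4$. Also $\mathbb P(G^0\le L)\le1/4$. So each task is quiet with probability at least $1/2$.

An accepted quiet task either contributes $L$ pulls or closes its job. With Lemma 1, the number of quiet tasks issued is at most
$$\sum_a\Big(\frac{n_a}L+1\Big)+|P|+Mh\le Q:=\lceil15\lambda D\rceil.$$
By Lemma 4, at most $4Q$ tasks are issued, except with probability $e^{-\lambda}$. This gives the resource bounds. Except with a further probability $4Qe^{-\lambda}$, all these tasks have $G^0\le4\lambda L$.

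**Accuracy.** A job that is not crowded has rank at least $M$, so it never has two live tasks. For such a job, $j_a=0$ and $\hat n_a=n'_a=n_a$. A crowded job has fewer than $n_a+L$ accepted pulls. In both cases,
$$n'_a\le n_a+LJ_a\le n_a+wJ_a,\qquad|\hat n_a-n_a|\le4\lambda LJ_a.$$

For an abandoned task, evaluate the counters at the closing of its job. Put $\xi^0=G^0-U^0-4L$ and $\zeta=\xi-\beta_a\xi^0$. Then $\hat n_a=n'_a+\sum\xi^0$. By (5),
$$n_a(\hat\mu_a-\mu_a)=\hat S_a-\hat n_a\beta_a-(\hat n_a-n_a)(\tilde\mu_a-\mu_a)=W_a+\sum\zeta+E_a,$$
where
$$E_a=-\sum z-(\hat n_a-n_a)(\tilde\mu_a-\mu_a),\qquad|E_a|\le5\lambda bJ_a .$$

Fix $y$, write $t_a=t_a(y)$, and let $\gamma=\sqrt{\lambda/(Nh)}$. The $t_a$ are fixed before the batch takes any sample. The error of the estimate of $y^\top\theta^*$ is
$$\frac{3\sqrt\rho}N\sum_at_a\Big(W_a+\sum\zeta+E_a\Big).$$
We bound its three parts on the event $v(y)\le14Nh$.

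*Reward noise.* By Lemma 7, except with probability $2e^{-\lambda}$,
$$\Big|\sum_at_aW_a\Big|\le\frac\lambda\gamma+\frac\gamma2\sum_an'_at_a^2\le8\sqrt{\lambda Nh}.$$

*Threshold noise.* By Lemma 2, each $\zeta$ is conditionally a signed sum of three independent centered exponentials. Their scales are at most $B$, because $4L|\beta_a|\le B$. Note also that $B^2=256w/\lambda$.

Let $\gamma'=\gamma/120$, and let $P'$ be the set of arms with $\gamma'|t_a|B\le1/2$. This set is fixed in advance. If $v(y)\le14Nh$, every arm with $j_a\ge1$ has $t_a^2\le14Nh/w$, and so lies in $P'$.

Apply Lemmas 7 and 8 along the successive closings of the jobs in $P'$. Except with probability $2e^{-\lambda}$,
$$\Big|\sum_at_a\sum\zeta\Big|\le\frac\lambda{\gamma'}+3\gamma'B^2\sum_aj_at_a^2=O(\sqrt{\lambda Nh}).$$

*Bias.* By Cauchy–Schwarz,
$$\sum_a|t_aE_a|\le5\lambda b\sqrt{2Mh\cdot14Nh/w}=O(\lambda bMh).$$
Since $M^3\le D^2$, we have $\lambda bM=\lambda\sqrt{LM^3/D}\le\sqrt{\lambda N}$.

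The total error is therefore $O(h\sqrt{\rho\lambda/N})=O(h\sqrt{\rho/(DL)})$. This is at most $\alpha$ for large $c_1$. A union bound over the at most $K$ directions completes the proof. ∎

A phase has at most $1+\log_2K$ batches, and $d\le K$. For large $c_2$, the failure probabilities in Lemma 6 therefore sum to at most $\delta$ over all batches and phases.

On the complementary event, the argument of Section B.3 gives correctness and at most $R$ phases. It also gives $g_a\le12\alpha_r$ for all $a\in\mathcal S_r$. For $r=0$ this holds because the gaps are at most 2.

The triangle inequality through $x_1$ now gives $\rho\le2\cdot4\cdot144\,\alpha_r^2\rho^*_\epsilon$. Thus $N=O(\lambda_r(h^2\rho^*_\epsilon+D))$ in phase $r$. Summing Lemma 6 over the batches and phases proves the theorem. ∎

## E PROOFS OF THEOREM 4 AND COROLLARY 1

Put $u=2g_k$ and $\lambda=\log(1/\delta)$. By rounding down, we may take $N$ and $C$ to be integers. For $a\le k$, arm $a$ is the only $\epsilon$-optimal arm of $\mu^a$.

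We use the following observation twice. Consider a record of the execution that determines whether the server has stopped within it, and with which output. Let its law be $\mathbb P$ under $\mu$ and $\mathbb P^a$ under $\mu^a$, possibly with different schedulers. Suppose that it contains the stop with $\mathbb P$-probability at least $0.86$.

At most one arm is output with $\mathbb P$-probability above $1/2$. For every other $a\le k$, the event that the record contains an output different from $a$ has probability at least $1/3$ under $\mathbb P$. Under $\mathbb P^a$ it has probability at most $\delta$. Lemma 10 gives
$$\sum_{a\le k}\mathrm{KL}(\mathbb P\|\mathbb P^a)\ge\frac{(k-1)\lambda}{32}\ge\frac{k\lambda}{64}.\tag{8}$$

First activate only agent 1, and record the seed and the first $N$ rounds. The left side of (8) is then at most $Nu^2/2$. So $Nu^2\ge k\lambda/32$, which is the first part of (4).

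Now set
$$b=\frac{200Nu^2}M,\qquad\kappa=\frac M{200C}.$$
If $b>1$, then $CNu^2\ge M\sqrt{(M/200)(k\lambda/32)}$, and the second part of (4) follows. From now on assume $b\le1$. Since $N\ge M$, this implies $u\le1$.

### E.1 The Schedulers

The schedulers use agents $1,2,\dots$ in order, and move to the next agent when the current one is *retired*. The execution is divided into *episodes*. Each episode ends with a contact or a retirement.

An episode starts by retiring the current agent with probability $\kappa$. If the agent is not retired, the scheduler sets $z=0\in\mathbb R^K$ and activates it repeatedly. Let its $i$-th pull in the episode have arm $k_i$ and reward $r_i$. Put $\eta_i=r_i-\mu_{k_i}$, always with the means of $\mu$.

If the pull is followed by a contact, the episode ends. Otherwise the scheduler adds $u\eta_i\mathbf e_{k_i}$ to $z$. If now $\|z\|_2\ge b$, it sets $f_i=z$ and resets $z$ to 0. If not, it sets $f_i=0$. It then keeps the agent with probability
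$$\exp(-u^2-\|f_i\|_2)\quad\text{under }\mu,$$
$$\exp\Big(-u^2-\|f_i\|_2+\frac{u^2}2\mathbf 1\{k_i=a\}-f_i(a)\Big)\quad\text{under }\mu^a,$$
and retires it otherwise. Both probabilities are at most $e^{-u^2/2}$, so every episode ends almost surely.

The *outcome* of an episode is its full sequence of arms and rewards if it ends with a contact. Otherwise the outcome is the single symbol $\dagger$. The record consists of the seed and the successive outcomes. It ends when the server stops, at the $(M-1)$-th retirement, or after $2C$ episodes, whichever happens first. Afterwards the scheduler may cycle through all agents, so no agent has to fail permanently.

Retired agents send nothing during the record. Hence the record up to the start of an episode determines the states of the server and of the current agent.

### E.2 The Record Contains the Stop

We work under $\mu$ and count the retirements that occur in the record before round $N+1$. Those at the starts of episodes number at most $2C\kappa=M/100$ in expectation.

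After a pull, the retirement probability is at most $u^2+\|f_i\|_2\le u^2+\|f_i\|_2^2/b$. For every pull, including one followed by a contact, the quantity
$$\|z+u\eta_i\mathbf e_{k_i}\|_2^2-\|z\|_2^2$$
has conditional mean $u^2$. By telescoping within each episode, the sum of these quantities is at least $\sum\|f_i\|_2^2$. So $\mathbb E\sum\|f_i\|_2^2\le Nu^2$ over the first $N$ rounds. The expected number of retirements counted is therefore at most
$$\frac M{100}+Nu^2+\frac{Nu^2}b\le\frac M{50}.$$
By Markov's inequality, the count reaches $M-1\ge M/2$ with probability at most $0.04$.

Suppose that it does not, and that $\tau\le N$ and $\mathcal C(\tau)\le C$. Then the server stops within $C+M-2<2C$ episodes, and the record contains the stop. This has probability at least $0.86$, so (8) applies.

### E.3 Information in One Episode

Fix the record up to the start of an episode. The agent's arms and its decision to contact the server are now deterministic functions of the new rewards.

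Consider an outcome with $n$ pulls that ends in a contact. Its log-likelihood ratio between $\mu^a$ and $\mu$ has a reward part and a survival part:
$$\begin{aligned}
Z_a&=\sum_{i\le n}\mathbf 1\{k_i=a\}\Big(u\eta_i-\frac{u^2}2\Big)+\sum_{i<n}\Big(\frac{u^2}2\mathbf 1\{k_i=a\}-f_i(a)\Big)\\
&=z_{n-1}(a)+\mathbf 1\{k_n=a\}\Big(u\eta_n-\frac{u^2}2\Big).
\end{aligned}$$
Here $z_{n-1}$ is the scheduler's buffer before the last pull. The vector $Z=(Z_a)_{a\le k}$ therefore satisfies
$$\|Z\|_2\le b+u(1+|\eta_n|).\tag{9}$$

Set $Z=0$ on the outcome $\dagger$. Let $p$ and $p_a$ be the probabilities of $\dagger$ under $\mu$ and $\mu^a$, and let $\mathbb E$ denote expectation under $\mu$. Then $p-p_a=\mathbb E[e^{Z_a}-1]$ and $p_a\ge\kappa$. Using $\log x\le x-1$, the divergence between the two laws of the outcome is
$$\begin{aligned}
\mathrm{KL}_a&=\mathbb E[e^{Z_a}-1-Z_a]+p_a-p+p\log\frac p{p_a}\\
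&\le\mathbb E[e^{Z_a}-1-Z_a]+\frac{(p-p_a)^2}{p_a}.
\end{aligned}$$

Both $e^x-1-x$ and $(e^x-1)^2$ are at most $x^2e^{2|x|}$. By Jensen's inequality,
$$\sum_{a\le k}\mathrm{KL}_a\le\frac2\kappa\,\mathbb E\big[\|Z\|_2^2\,e^{2\|Z\|_2}\big].\tag{10}$$

The agent may choose $n$ so as to make $|\eta_n|$ large, so we split the expectation at $x_0=4\sqrt{\log(2/u)}$.

On $\{|\eta_n|\le x_0\}$, the bound (9) is $O(1)$. This part of the expectation is $O(b^2+u^2\log(2/u))$.

On $\{|\eta_n|>x_0\}$, bound the integrand by
$$\sum_i(2+|\eta_i|)^2e^{4+2|\eta_i|}\,\mathbf 1\{|\eta_i|>x_0\},$$
where the sum is over all pulls of the episode. The expected number of pulls is at most $1/(1-e^{-u^2})\le2/u^2$. By Wald's identity and Cauchy–Schwarz, this part is $O(u^{-2}e^{-x_0^2/4})=O(u^2)$.

So (10) is $O\big((b^2+u^2\log(2/u))/\kappa\big)$, uniformly over the earlier record. In the chain rule, every alternative is averaged under the same law $\mathbb P$. We may therefore add this bound over the at most $2C$ episodes. With (8),
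$$k\lambda=O\Big(\frac{C^2}M\Big(\frac{N^2u^4}{M^2}+u^2\log\frac2u\Big)\Big).$$
This is the second part of (4). Applying (4) for every $k$ gives the bound on $\Lambda_\mu$. ∎

### E.4 Proof of Corollary 1

(a) Let $J=\lceil\log_4M\rceil$. For $j=J,J-1,\dots,0$, call Estimate on both arms, centered at the preceding estimates, with
$$\alpha_j=2^{j-1}\epsilon,\qquad\lambda_j=j+6,\qquad C_j=M+2^{-j}M^{3/2},\qquad N_j=\frac{2^{j+1}\lambda_j+M\,\mathbf 1\{j=J\}}{\alpha_j^2}.$$
Since $\epsilon\le M^{-2}$, we have $\alpha_j\le1$ and $N_j\ge M$. The first call is in the coarse case. Moreover,
$$\Phi(\alpha_j;N_j,C_j)\ge\min\{2^{j+1}\lambda_j,\ 4\lambda_j^2\}\ge2\lambda_j.$$

By Lemma 5, the final estimates are $\epsilon/2$-accurate except with probability $\sum_j10e^{-j-6}<0.1$. In that case the arm with the larger estimate is $\epsilon$-optimal. The costs are of order
$$\sum_jN_j\le\frac1{\epsilon^2}\Big(4+\sum_j8\lambda_j2^{-j}\Big)=O(\epsilon^{-2}),\qquad\sum_jC_j=O(M^{3/2}).$$

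(b) Apply (4) to a Gaussian instance with gap $\epsilon$, with budgets $A\epsilon^{-2}$ and $\max(C,M)$. Here $g_2=2\epsilon$, so $Ng_2^2=4A$. Since $M\le\epsilon^{-1/2}$, we also have $Mg_2\sqrt{\log(2+1/g_2)}=O(1)$. The claim follows. ∎

## F AUXILIARY LEMMAS

**Lemma 7 (Ville's inequality).** *Fix $\gamma,\lambda>0$. Let $X_i$ be adapted and $\sigma_i^2$ predictable, with $\mathbb E[e^{\pm\gamma X_i}\mid\text{past}]\le e^{\gamma^2\sigma_i^2/2}$. With probability at least $1-2e^{-\lambda}$, for all $n$,*
$$\Big|\sum_{i\le n}X_i\Big|\le\frac\lambda\gamma+\frac\gamma2\sum_{i\le n}\sigma_i^2.$$

**Lemma 8.** *If $G$ is exponential with mean $B$ and $|\gamma|B\le1/2$, then*
$$\mathbb Ee^{\gamma(G-B)}=\frac{e^{-\gamma B}}{1-\gamma B}\le e^{\gamma^2B^2}.$$

**Lemma 9 (Batson et al., 2012, with sparsity parameter 4).** *For any $v_1,\dots,v_K\in\mathbb R^n$ there are $s_a\ge0$, at most $4n$ of them nonzero, such that*
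$$\sum_av_av_a^\top\preceq\sum_as_av_av_a^\top\preceq9\sum_av_av_a^\top.$$

**Lemma 10 (Data processing).** *If $\mathbb P(E)\ge1/3$ and $\mathbb P'(E)\le\delta\le0.1$, then*
$$\mathrm{KL}(\mathbb P\|\mathbb P')\ge\frac13\log\frac1\delta-\log2\ge\frac1{32}\log\frac1\delta.$$
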